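# DEEP SPLINE NETWORKS WITH CERTIFIED INVERTIBILITY: A SHARP FACTOR-TWO THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The product $C$ of the layerwise sums of the $\mathrm{BV}^{(2)}$-norms of the activations bounds the Lipschitz constant of a deep spline network. We ask whether the same number also limits the ability of the network to fold or untangle its input. For $d$ inputs and $L$ layers, the Jacobian can expand volumes by at most $V=(C/d^{L/2})^d$. We prove that the network is injective on the set where the expansion exceeds $V/2$. Above any fixed fraction $\theta>1/2$ of $V$, it is bi-Lipschitz and coincides with a linear injection followed by a homeomorphism of the whole output space. No assumption is made on the widths, on the monotonicity of the activations, or on the shape of the set. The threshold $1/2$ is optimal in every dimension, and no threshold exists for the usual bounds based on spectral norms or on the Lipschitz constants of the activations.

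***Index Terms***— Deep spline, Lipschitz regularity, invertible networks, global inverse function theorem, exterior powers.

## 1. INTRODUCTION

Many learning tasks call for a map $\mathbf f:\mathbb R^d\to\mathbb R^{d'}$ that is one-to-one on the data. The change-of-variables formula behind normalizing flows is one example [1]. Injectivity is a global property, whereas back-propagation only gives access to the Jacobian at individual points. The classical theorems of Hadamard [2] and of Gale and Nikaido [3] bridge this gap, but they need control of the Jacobian on the whole space or on a whole box. They say nothing about a map whose Jacobian is known only on a thin or disconnected data set.

Invertibility is therefore usually built into the architecture, through coupling layers [4] or contractive residual blocks [5]. For ordinary ReLU networks, there are layerwise criteria and results for random weights [6, 7], while the decision problem is coNP-complete already for a single layer [8]. Trained networks are in fact observed to change the topology of their data [9].

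A separate line of work controls networks through norms. Aziznejad and Unser bounded the Lipschitz constant of a network with learned activations $\sigma_{n,\ell}$ and normalized weights by

$$C=\prod_{\ell=1}^{L}\Big(\sum_{n=1}^{N_\ell}\|\sigma_{n,\ell}\|_{\mathrm{BV}^{(2)}}\Big),\tag{1}$$

and showed that the associated regularizer selects linear splines [10, 11]. For scalar functions of one variable, bounds of this kind also control the total variation of the derivative, independently of the depth [12, 13]. In particular, a fold such as $|t|$ costs twice as much as the identity [12]. In higher dimension, Jacot showed that the weight-decay cost controls the Jacobian determinant at each point [14]; see also [15]. These determinant bounds involve one point at a time and do not distinguish a fold from the identity.

In this paper, we ask how large (1) must be before a network can change the topology of a set on which it does not shrink volumes. When $d'=d$, the answer is $2^{1/d}d^{L/2}$, against $d^{L/2}$ for the identity, and both values are attained at every even depth. To prove this, we first establish a bound that links the Jacobians at two arbitrary points to the secant between them. We then derive an inverse function theorem with explicit constants and show that its threshold is optimal. The statement is analogous in spirit to the theorem of Li and Yau, by which a closed surface with less than twice the minimal Willmore energy is embedded [16].

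## 2. MATHEMATICAL DESCRIPTION

### 2.1. Notations and Definitions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Following [10], $\mathrm{BV}^{(2)}(\mathbb R)$ is the space of functions with finite norm

$$\|\sigma\|_{\mathrm{BV}^{(2)}}=\mathrm{TV}^{(2)}(\sigma)+|\sigma(0)|+|\sigma(1)-\sigma(0)|,$$

where $\mathrm{TV}^{(2)}(\sigma)$ is the total variation of the right derivative $\sigma'$. The divided difference is $\sigma[s,t]=(\sigma(t)-\sigma(s))/(t-s)$, with $\sigma[s,s]=\sigma'(s)$.

A network is a composition $\mathbf f=\mathbf f_L\circ\cdots\circ\mathbf f_1$ of layers

$$\mathbf f_\ell(x)=\big(\sigma_{n,\ell}(\mathbf w_{n,\ell}^Tx)\big)_{n=1}^{N_\ell},\qquad \|\mathbf w_{n,\ell}\|_\infty=1,\quad\sigma_{n,\ell}\in\mathrm{BV}^{(2)}(\mathbb R).$$

The input dimension is $N_0=d$ and the other widths are arbitrary. The matrix $W_\ell$ has the rows $\mathbf w_{n,\ell}^T$, and $s_{n,\ell}(x)$ is the argument of $\sigma_{n,\ell}$ when the network is evaluated at $x$. We set $c_{n,\ell}=\|\sigma_{n,\ell}\|_{\mathrm{BV}^{(2)}}$ and $C_\ell=\sum_nc_{n,\ell}$, assume that $C=\prod_\ell C_\ell>0$, and define

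$$V=\big(C/d^{L/2}\big)^d.\tag{2}$$

We work with products

$$D_LW_L\cdots D_1W_1,\qquad D_\ell\text{ diagonal}.\tag{3}$$

The *secant matrix* $S(x,y)$ is the product in which the $n$th entry of $D_\ell$ is $\sigma_{n,\ell}[s_{n,\ell}(x),s_{n,\ell}(y)]$. By induction on the layers,

$$\mathbf f(x)-\mathbf f(y)=S(x,y)(x-y).\tag{4}$$

The matrix $J(x)=S(x,x)$ is the one computed by back-propagation. It is defined everywhere and equals the Jacobian of $\mathbf f$ almost everywhere.

The exterior power $\Lambda B$ of a matrix $B$ is the matrix of its $d\times d$ minors. It satisfies $\Lambda(BB')=\Lambda B\,\Lambda B'$, and its singular values are the products of $d$ singular values of $B$ with distinct indices. If $B$ has $d$ columns, then $\Lambda B$ is a vector and

$$\operatorname{vol}B:=|\Lambda B|=\sqrt{\det(B^TB)}.$$

For a square matrix, this is $|\det B|$. Lists of singular values are decreasing and padded with zeros.

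### 2.2. Slopes of the Activations

For scalars or vectors $u,z,v$, let

$$P(u,z,v)=\tfrac12\big(|u|+|u-z|+|z-v|+|v|\big)$$

be the half-perimeter of the quadrilateral $0,u,z,v$. This is a norm on triples, and it dominates $|u|$, $|z|$, and $|v|$. For scalars, it is a three-point version of the variation used in [12].

We also assign to each activation the single slope

$$\lambda(\sigma)=m_+-m_-,\qquad m_\pm=\sup_{t\in\mathbb R}\,(\pm\sigma'(t))_+.$$

Replacing every $\sigma_{n,\ell}$ by $t\mapsto\lambda(\sigma_{n,\ell})t$ turns the network into a linear map $A$, which we call its *skeleton*.

**Lemma 1.**

*(i) For scalars, $P(uu',zz',vv')\le P(u,z,v)\,P(u',z',v')$.*

*(ii) If $\sigma\in\mathrm{BV}^{(2)}(\mathbb R)$ and $z$ lies in the closed interval between $\sigma[s,t]$ and $\lambda(\sigma)$, then*

$$P\big(\sigma'(s),z,\sigma'(t)\big)\le\rho(\sigma)\le\|\sigma\|_{\mathrm{BV}^{(2)}},$$

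*where $\rho(\sigma)=\frac12\big(|\sigma'(-\infty)|+\mathrm{TV}^{(2)}(\sigma)+|\sigma'(+\infty)|\big)$.*

*Proof.* (i) The map $(u,z,v)\mapsto(u,z-u,v-z,-v)$ identifies $P$ with $\frac12\|\cdot\|_1$ on the zero-sum vectors of $\mathbb R^4$. The unit ball of that space is the convex hull of the differences $e_i-e_j$. Hence the unit ball of $P$ is the convex hull of the indicator vectors of the intervals of $\{1,2,3\}$ and their negatives. The entrywise product of two such vectors is another one or zero, and the claim follows by bilinearity.

(ii) For every $r$,

$$|\sigma'(-\infty)-\sigma'(r)|+|\sigma'(r)-\sigma'(+\infty)|\le\mathrm{TV}^{(2)}(\sigma).$$

By convexity, we may replace $\sigma'(r)$ by its average $\sigma(1)-\sigma(0)$ over $[0,1]$. This gives $\rho(\sigma)\le\mathrm{TV}^{(2)}(\sigma)+|\sigma(1)-\sigma(0)|$, which proves the second inequality.

For the first, we may assume that $s\le t$. By convexity, it suffices to treat the two extreme values of $z$. For $s\le r\le t$, the triangle inequality yields

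$$P\big(\sigma'(s),\sigma'(r),\sigma'(t)\big)\le\rho(\sigma).\tag{5}$$

Averaging over $r$ settles the case $z=\sigma[s,t]$.

When $r=s$, the left side of (5) is the diameter of $\{0,\sigma'(s),\sigma'(t)\}$. Since $s\le t$ are arbitrary, $m_++m_-\le\rho(\sigma)$. The convex function $a\mapsto|a|+|a-\lambda(\sigma)|$ equals $m_++m_-$ at both ends of $[-m_-,m_+]$, and this interval contains the range of $\sigma'$. This settles the case $z=\lambda(\sigma)$. □

Accordingly, we call a product (3) *admissible for $(x,y)$* if, for all $(n,\ell)$, the $n$th entry of $D_\ell$ lies between $\sigma_{n,\ell}[s_{n,\ell}(x),s_{n,\ell}(y)]$ and $\lambda(\sigma_{n,\ell})$. Both $S(x,y)$ and $A$ are admissible.

## 3. TWO-POINT BOUND FOR DEEP NEURAL NETWORKS

Lemma 1 acts on one coordinate at a time. For vectors, it therefore controls

$$Q(u,z,v)=\Big(\sum_mP(u_m,z_m,v_m)^2\Big)^{1/2},$$

which is at most $P(u,z,v)$ by Minkowski's inequality.

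A linear map multiplies $Q$ by at most its Frobenius norm. For exterior powers, this estimate loses a factor of up to $\sqrt{d^d/d!}$ at every layer, which would rule out a threshold independent of the depth. The next lemma shows that only two singular values matter. Its proof uses a change of density, a standard device in the theory of summing operators [17].

**Lemma 2.** *If $\alpha_1,\alpha_2$ are the two largest singular values of a matrix $H$, then*

$$P(Hu,Hz,Hv)\le\sqrt{\alpha_1^2+\alpha_2^2}\;Q(u,z,v).$$

*Proof.* Let $Y$ be the matrix with the four columns $u$, $z-u$, $v-z$, $-v$, and let $p_m=\frac12\sum_i|Y_{mi}|$. We normalize so that $Q^2=\sum_mp_m^2=1$. Every row of $Y$ sums to zero, so $|Y_{mi}|\le p_m$.

The numbers $\pi_i=\frac12\sum_mp_m|Y_{mi}|$ sum to one and vanish only for zero columns, which we discard. Set $Z_{mi}=Y_{mi}/(2\sqrt{\pi_i})$. For any vector $\xi$, the Cauchy–Schwarz inequality gives

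$$|Z\xi|^2\le\sum_m\frac{2p_m}{4}\sum_i\frac{|Y_{mi}|\,\xi_i^2}{\pi_i}=|\xi|^2.$$

Since there are at most four columns, we also have

$$\|Z\|_F^2\le\sum_i\frac1{4\pi_i}\sum_mp_m|Y_{mi}|\le2.$$

In an orthonormal eigenbasis of $H^TH$, the diagonal entries of $ZZ^T$ thus lie in $[0,1]$ and sum to at most 2. It follows that

$$\|HZ\|_F^2=\operatorname{tr}(H^THZZ^T)\le\alpha_1^2+\alpha_2^2.$$

Finally, with $Z_i$ denoting the columns of $Z$,

$$P(Hu,Hz,Hv)=\sum_i\sqrt{\pi_i}\,|HZ_i|\le\|HZ\|_F.\qquad\square$$

We can now pass from a single neuron to the whole network.

**Theorem 1** (Two-point bound)**.** *For all $x,y\in\mathbb R^d$ and every matrix $S$ that is admissible for $(x,y)$,*

$$P\big(\Lambda J(x),\Lambda S,\Lambda J(y)\big)\le V.\tag{6}$$

*In particular, $\operatorname{vol}J(x)\le V$ and*

$$\operatorname{vol}S\ \ge\ \operatorname{vol}J(x)+\operatorname{vol}J(y)-V.\tag{7}$$

*Proof.* Let $\Gamma_\ell=\operatorname{diag}(\sqrt{c_{n,\ell}})$ and $\Gamma_0=I_d$. Define $B_\ell=\Gamma_\ell W_\ell\Gamma_{\ell-1}$ for $\ell\le L$, and $B_{L+1}=\Gamma_L$. Put $C_0=d$ and $C_{L+1}=1$. The weights are bounded by one, so

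$$\|B_\ell\|_F^2\le C_\ell C_{\ell-1}=:d\,\kappa_\ell^2,\qquad\prod_{\ell=1}^{L+1}\kappa_\ell^d=\Big(\frac{d\,C^2}{d^{L+1}}\Big)^{d/2}=V.\tag{8}$$

Write $D_\ell=\Gamma_\ell T_\ell\Gamma_\ell$, where the diagonal matrix $T_\ell$ has a zero entry whenever $c_{n,\ell}=0$. Each of $J(x)$, $S$, and $J(y)$ then has the form

$$B_{L+1}T_LB_L\cdots T_1B_1,\tag{9}$$

with the same matrices $B_\ell$. By Lemma 1(ii), the three entries of $T_\ell$ that belong to a given neuron form a triple with $P\le1$.

We take exterior powers in (9) and follow the three products simultaneously. They start from the triple $(1,1,1)$, for which $Q=1$.

The matrix $\Lambda T_\ell$ is diagonal, and its entries are products of $d$ entries of $T_\ell$. By Lemma 1(i), these factors do not increase $Q$.

If $B_\ell$ has the singular values $\beta_i$, then the two largest singular values of $\Lambda B_\ell$ satisfy

$$\alpha_1^2+\alpha_2^2=\beta_1^2\cdots\beta_{d-1}^2\,(\beta_d^2+\beta_{d+1}^2)\le\big(\|B_\ell\|_F^2/d\big)^d\le\kappa_\ell^{2d},$$

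by the inequality of arithmetic and geometric means. By Lemma 2, the value of $P$ after this factor, and hence that of $Q$, is at most $\kappa_\ell^d$ times the value of $Q$ before it. The last factor is of this type, so (8) yields (6).

Inequality (7) follows from $P(u,z,v)\ge|u|+|v|-|z|$. □

The bound $\operatorname{vol}J\le V$ is the counterpart of the determinant bound of [14]. The new information is (7). Together with (4), it shows that two distinct points have distinct images whenever their Jacobian volumes add up to more than $V$, whatever the network does between them.

## 4. DEEP-SPLINE INVERSE FUNCTION THEOREM

We fix $\theta\in(\frac12,1]$ and set

$$G_\theta=\{x:\operatorname{vol}J(x)\ge\theta V\},\qquad\zeta=2\theta-1,\qquad K=\exp\sqrt{(L+1)\log(1/\zeta)}.$$

We first convert a bound on the volume into bounds on the singular values. This step is a variant of known estimates for deep linear networks [18, 14].

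**Lemma 3.** *If $S$ is admissible and $\operatorname{vol}S\ge\zeta V$, then, for all $\xi\in\mathbb R^d$,*

$$\zeta K^{-1}V^{1/d}|\xi|\le|S\xi|\le KV^{1/d}|\xi|.$$

*Proof.* After dividing each $B_\ell$ by $\kappa_\ell$, we may assume that $V=1$. By (9), $S$ is then a product of $L+1$ matrices, namely the $T_\ell B_\ell$ and $B_{L+1}$, whose squared Frobenius norms are at most $d$.

Restrict the $\ell$th factor to the image of $\mathbb R^d$ under the preceding ones, which has dimension $d$. Write the singular values of the restriction as $e^{\tau_1},\dots,e^{\tau_d}$, and let $\delta_\ell=-\sum_i\tau_i$. Volumes multiply, so $\sum_\ell\delta_\ell\le\log(1/\zeta)$.

The function $\varphi(\tau)=\frac12(e^{2\tau}-1)-\tau$ is nonnegative, and $\sum_ie^{2\tau_i}\le d$ implies $\sum_i\varphi(\tau_i)\le\delta_\ell$. For $\tau\ge0$, we have $\varphi(\tau)\ge\tau^2$. We also have $\varphi(-\tau)\ge\tau^2/(1+\tau)$, because $e^{-2\tau}\ge(1-\tau)/(1+\tau)$. Therefore

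$$-\delta_\ell-\sqrt{\delta_\ell}\le\tau_i\le\sqrt{\delta_\ell}.$$

We add these bounds over the factors and use $\sum_\ell\sqrt{\delta_\ell}\le\log K$, which follows from the Cauchy–Schwarz inequality. □

**Theorem 2** (Invertibility above one half)**.** *Assume that $G_\theta$ is nonempty. Then, for all $x,y\in G_\theta$,*

$$\zeta K^{-1}V^{1/d}\,|x-y|\le|\mathbf f(x)-\mathbf f(y)|\le KV^{1/d}\,|x-y|.\tag{10}$$

*Moreover, the skeleton $A$ is injective. With $q=\lceil4K^2/\zeta\rceil$, there are $\frac12$-Lipschitz maps $r_j:\mathbb R^{N_L}\to\mathbb R^{N_L}$ such that*

$$\mathbf f=\Phi\circ A\ \text{ on }G_\theta,\qquad\Phi=(\mathrm{id}+r_{Lq})\circ\cdots\circ(\mathrm{id}+r_1).\tag{11}$$

*The map $\Phi$ is a bi-Lipschitz homeomorphism of $\mathbb R^{N_L}$ that is isotopic to the identity.*

*Proof.* We deform $A$ into $\mathbf f$ by restoring the activations one layer at a time, starting from the input. For $t\in[\ell-1,\ell]$, let $g_t$ be the network with the weights of $\mathbf f$ and the following activations:

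- before layer $\ell$, those of $\mathbf f$;
- in layer $\ell$, the functions $s\mapsto(\ell-t)\lambda(\sigma_{n,\ell})s+(t-\ell+1)\sigma_{n,\ell}(s)$;
- after layer $\ell$, those of the skeleton.

Then $g_0=A$, $g_L=\mathbf f$, and $g_t$ is affine in $t$ on each interval $[\ell-1,\ell]$.

Up to and including layer $\ell$, the neurons of $g_t$ receive the same inputs as those of $\mathbf f$. The later neurons are linear, so their divided differences do not depend on their inputs. The secant matrix of $g_t$ at $(x,y)$ is therefore admissible for the *original* network.

For $x,y\in G_\theta$, Theorem 1 shows that this matrix has volume at least $\zeta V$. By Lemma 3 and (4), every $g_t$ satisfies (10). The case $t=L$ is the first claim. The case $t=0$ gives $\operatorname{vol}A\ge\zeta V$, so $A$ is injective.

Now let $1\le j\le Lq$ and $t=(j-1)/q$, and choose $\ell$ such that $[t,t+1/q]\subseteq[\ell-1,\ell]$. Since $g_t$ is injective on $G_\theta$, we can define $r_j$ on $g_t(G_\theta)$ by

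$$r_j(g_t(x))=g_{t+1/q}(x)-g_t(x)=\frac{g_\ell(x)-g_{\ell-1}(x)}{q}.$$

Applying (10) to $g_\ell$, $g_{\ell-1}$, and $g_t$ bounds the Lipschitz constant of $r_j$ by $2K^2/(q\zeta)\le\frac12$. By Kirszbraun's theorem [19], a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. We extend $r_j$ in this way.

On $G_\theta$, we have $g_{j/q}=(\mathrm{id}+r_j)\circ g_{(j-1)/q}$, which gives (11). By the Banach fixed-point theorem, $\mathrm{id}+\tau r_j$ is a bi-Lipschitz homeomorphism for each $\tau\in[0,1]$. This proves the last statement. □

The map $\Phi$ is an invertible residual network in the sense of [5], with general Lipschitz blocks. Its existence is stronger than injectivity. For instance, when $N_L=d=3$, every knot or link contained in $G_\theta$ keeps its type, up to a mirror image. In any dimension with $N_L=d$, a point of $G_\theta$ that is enclosed by a sphere in $G_\theta$ stays enclosed. This holds even if the hidden layers are wide enough to untangle these configurations.

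**Corollary 1.** *Let $N_L=d$ and $|\det J|\ge1$ on a set $E$. If no homeomorphism of $\mathbb R^d$ agrees with $\mathbf f$ on $E$, then $C\ge2^{1/d}d^{L/2}$.*

*Proof.* Otherwise, $1\le V<2$, and Theorem 2 applies with $\theta=1/V$. □

Membership in $G_\theta$ is checked one point at a time, so the hypothesis can be tested by sampling. If $G_\theta$ has probability less than $1-\varepsilon$ under the data distribution, then $M$ independent validation points all fall in $G_\theta$ with probability at most $e^{-\varepsilon M}$.

**Remark 1** (Weight decay)**.** The proofs use only the factorization (9), the Frobenius norms of the $B_\ell$, and Lemma 1. A shifted ReLU has $\rho=\lambda=1$. Both theorems therefore hold for standard ReLU networks with $L$ hidden layers, arbitrary biases, and matrices $W_1,\dots,W_{L+1}$. One takes $B_\ell=W_\ell$ and

$$V=\prod_{\ell=1}^{L+1}\big(\|W_\ell\|_F^2/d\big)^{d/2},\qquad A=W_{L+1}\cdots W_1.$$

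**Remark 2** (Fewer outputs than inputs)**.** Split the input as $x=(x',x'')$ with $x'\in\mathbb R^k$. Keeping only the first $k$ columns of $B_1$, we obtain Theorem 1 and Lemma 3 for the corresponding columns $J'$ and $S'$, with $k$ in place of $d$. Suppose that $\operatorname{vol}J'\ge\theta(C/k^{L/2})^k$ at both $x$ and $y$, and that $\mathbf f(x)=\mathbf f(y)$. The $\ell_1$ operator norm of $S(x,y)$ is at most $C$, so (4) gives

$$|x'-y'|\le k^{L/2}K\zeta^{-1}\|x''-y''\|_1.$$

On the set of such points, every level set of $\mathbf f$ is thus contained in a single Lipschitz graph.

## 5. OPTIMALITY OF THE THRESHOLD

Our examples are built from a two-layer block. The first layer has one neuron for each $h\in\{-1,1\}^d$, with weight vector $h$ and activation $t\mapsto2^{-d}t$. The $i$th neuron of the second layer has the weight vector $(h_i)_h$ and an activation $\sigma_i$. Since $2^{-d}\sum_hhh^T=I_d$, the block computes

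$$x\mapsto(\sigma_1(x_1),\dots,\sigma_d(x_d)),\qquad V=\Big(\frac1d\sum_{i=1}^d\|\sigma_i\|_{\mathrm{BV}^{(2)}}\Big)^d.\tag{12}$$

Unspecified activations are the identity, whose norm is one. The quantity $V$ is multiplicative when blocks are composed.

**Proposition 1.** *For every $d\ge1$ and every even $L$, there is a deep spline network with $N_L=d$ and $|\det J|=V/2$ everywhere that is not injective. There is also a compact set on which this network is injective but agrees with no homeomorphism of $\mathbb R^d$.*

*Proof.* Take $\sigma_1(t)=\frac12\big(|t-\frac12|-\frac12\big)$ in (12), and append identity blocks. This activation vanishes at 0 and 1 and has $\mathrm{TV}^{(2)}=1$. Hence $V=1$ and $|\det J|=\frac12$. The network identifies mirror images across the hyperplane $x_1=\frac12$, and it is affine and invertible on each side.

Let $\Sigma$ be a sphere in $\{x_1>\frac12\}$ with center $p$, and let $p'$ be the mirror image of $p$. The network is injective on $\Sigma\cup\{p'\}$. The point $p'$ lies outside $\Sigma$, while $\mathbf f(p')=\mathbf f(p)$ lies inside $\mathbf f(\Sigma)$. A homeomorphism of $\mathbb R^d$ cannot map an unbounded component of the complement of $\Sigma$ onto a bounded set. □

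Both conclusions of Theorem 2 thus fail at $\theta=\frac12$. Multiplying the last activations by $2^{1/d}$ gives equality in Corollary 1.

The form of the constants in (10) is also necessary. Let $\sigma_1(0)=0$, with slope $\zeta$ on $[0,1]$ and slope $\theta$ elsewhere. Its norm is one, and points of $G_\theta$ on the two sides of the slab $0\le x_1\le1$ have distance ratios arbitrarily close to $\zeta$. For $d\ge2$, compose instead $L/2$ blocks with $\sigma_1(t)=(1+\epsilon)t$ and $\sigma_2(t)=(1-\epsilon)t$, where $(1-\epsilon^2)^{L/2}=\theta<1$. Then $V=1$ and $G_\theta=\mathbb R^d$. As $L\to\infty$, the extreme singular values are

$$\exp\Big(\pm(1+o(1))\sqrt{(L/2)\log(1/\theta)}\Big).$$

**Remark 3** (Other Lipschitz bounds have no threshold)**.** Suppose that the $\mathrm{BV}^{(2)}$-norms in (1) are replaced by Lipschitz constants. The choice $\sigma_1(t)=|t|$ then gives a fold with $|\det J|=V$.

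A product of spectral norms fails too, even when all activations are ReLUs or identities. Let $n\ge3$ and $\phi_j=\pi(1-j/n)$. Map $t$ to $(t,0)$, and project successively onto the half-planes of polar angles $[\phi_j-\pi,\phi_j]$, for $j=1,\dots,n$. Each projection is a ReLU in one rotated coordinate. It fixes the ray of angle 0, and it sends the ray of angle $\phi_{j-1}$ to the ray of angle $\phi_j$ with the factor $\cos(\pi/n)$. The first output coordinate is

$$t_++\cos^n(\pi/n)\,(-t)_+.$$

All spectral norms equal one and the absolute slopes tend to one, yet the map is a fold. Further coordinates can be carried along unchanged.

**Remark 4** (The hypothesis allows strongly nonlinear maps)**.** Consider a shear that adds $\psi(x_j)$ to $x_i$, where $i\ne j$ and $\psi$ is a linear spline with finitely many knots. One extra neuron in the first layer of the identity block realizes the shear by $\delta\psi$, with $V=(1+\delta\|\psi\|_{\mathrm{BV}^{(2)}})^d$. Scaling $x_i$ by $a>0$ in $n$ equal steps has $V=((a^{1/n}+d-1)/d)^{dn}$, which tends to $a$.

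We scale $x_i$ by $\delta$, apply the small shear, and scale back. This realizes the shear by $\psi$ exactly, with $\det J=1$ and $V$ arbitrarily close to one. Hence, for every $\theta<1$, any finite composition of such coupling layers has a realization with $G_\theta=\mathbb R^d$.

## 6. CONCLUSION

We have shown that the $\mathrm{BV}^{(2)}$ bound on the Lipschitz constant of a deep spline network also certifies invertibility. Wherever the Jacobian volume stays above one half of the largest value that this bound allows, with a fixed margin, the network is stably injective and agrees with an invertible residual network applied to a linear map. The constant one half is optimal and does not depend on the depth, the widths, or the dimension.

The hypothesis is demanding, since it requires $C$ to be within a factor $2^{1/d}$ of the lower bound imposed by the Jacobian. Proposition 1 shows that no criterion based only on the ratio $\operatorname{vol}J/V$ can require less. It remains to be seen whether a penalty on $\log(V/\operatorname{vol}J)$ at the data points brings trained networks into this regime.
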